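# On the panel size needed to estimate the precision spectrum of nonstationary Gaussian autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $B$ independent copies of a centered Gaussian AR$(p)$ series of length $n$, whose coefficients and innovation variances may change arbitrarily at every time point. The order $p$ is fixed and known, and the eigenvalues of the precision matrix lie in a known interval $[\kappa^{-1},\kappa]$. We prove that a fixed number $B$ of series allows uniformly consistent estimation of the spectral distribution of the precision matrix if and only if $B\ge p+1$. For $p+1\le B\le n^{2-\eta}$, with $\eta>0$ fixed, the minimax rate in Wasserstein distance is $r=(\log n+\sqrt{B\log n})^{-1}$. If ranks may be misplaced by fewer than $k$ positions, with $k$ at most a small multiple of $n$, the minimax rate for the maximal eigenvalue error is $r\log(n/k)$. When the innovation variances are known to equal one, the same rates hold from $B=p$ on, and a single trajectory suffices for the spectral distribution exactly when $p=1$.

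## 1 Introduction and main results

Consider the time-varying autoregressive model

$$y_t=\sum_{j=1}^p\phi_{t,j}\,y_{t-j}+\sigma_tz_t,\qquad t\in\{1,\dots,n\},\tag{1.1}$$

where $y_t=0$ for $t\le0$, $\sigma_t>0$, and the $z_t$ are independent standard normal variables. The parameters are deterministic and unknown. We assume no smoothness in $t$ and no bound on the number of structural changes. Let $A$ be the precision matrix of $(y_1,\dots,y_n)$, and let $\lambda(A)$ be the vector of its eigenvalues in decreasing order.

Yang (2021) proposed to study structural changes through $\lambda(A)$. For $p=1$ and $\sigma_t\equiv1$, that paper shows that long changes alter the empirical spectral distribution (ESD), whereas short changes can create outlying eigenvalues. The eigenvalues are then estimated from a panel of $B$ independent series with common coefficients, with uniform error $O(\sqrt{\log n/B})$. As Yang notes, classical change-point methods work from one realization, while this method needs $B\gg\log n$. We ask how many series are really needed, and how the answer depends on the part of the spectrum that is wanted.

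Fix $p\in\mathbb N$ and $\kappa>1$. Let $\mathcal A_n$ be the set of precision matrices of (1.1) with spectrum in $[\kappa^{-1},\kappa]$. By Cholesky factorization, these are all the symmetric matrices with spectrum in that interval that are *$p$-banded*, meaning $A_{st}=0$ for $|s-t|>p$. Let $\mathcal A_n^1\subset\mathcal A_n$ be the subclass with $\sigma_t\equiv1$. For example, every unit-variance AR(1) model with $\max_t|\phi_{t,1}|\le1-\kappa^{-1/2}$ belongs to $\mathcal A_n^1$.

For nonincreasing vectors $\lambda,\lambda'\in\mathbb R^n$, we use the losses

$$d_W(\lambda,\lambda')=\frac1n\sum_{i=1}^n|\lambda_i-\lambda_i'|,\qquad
d_k(\lambda,\lambda')=\max_{i\le n-k+1}\max\{\lambda_{i+k-1}-\lambda_i',\ \lambda'_{i+k-1}-\lambda_i,\ 0\}.$$

The first is the Wasserstein distance between the ESDs. The second is the maximal error when ranks may be misplaced by fewer than $k$ positions. In particular, $d_1=\max_i|\lambda_i-\lambda_i'|$ is Yang's loss, which is sensitive to a single outlier. Given $B$ independent copies of (1.1), the minimax risk over a class $\mathcal C$ is

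$$\mathcal R(\mathcal C,d)=\inf_{\widehat\lambda}\sup_{A\in\mathcal C}\mathbb E_A\,d(\widehat\lambda,\lambda(A)).$$

We put

$$r=r_{n,B}=\frac1{\log n+\sqrt{B\log n}}.$$

**Theorem 1.1.** *Fix $\eta\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $p,\kappa,\eta$, such that the following hold for $n\ge n_0$ and $1\le k\le cn$.*

*(i) If $B\le p$, then $\mathcal R(\mathcal A_n,d_W)\ge c$ and $\mathcal R(\mathcal A_n,d_k)\ge c$.*

*(ii) If $p+1\le B\le n^{2-\eta}$, then*

$$cr\le\mathcal R(\mathcal A_n,d_W)\le Cr,\qquad cr\log\frac nk\le\mathcal R(\mathcal A_n,d_k)\le Cr\log\frac nk.\tag{1.2}$$

*One estimator, not depending on $k$, attains all the upper bounds.*

Thus $p+1$ series suffice for the ESD, although a bounded number of series cannot estimate any individual parameter consistently. Knowing the innovation variances saves at least one series.

**Theorem 1.2.** *With $n$ and $k$ as in Theorem 1.1, the following hold for the class $\mathcal A_n^1$.*

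*(i) If $B<p/2$, or if $B=1<p$, then both minimax risks are at least $c$.*

*(ii) If $p\le B\le n^{2-\eta}$, then (1.2) holds with $\mathcal A_n^1$ in place of $\mathcal A_n$.*

Hence the ESD of a unit-variance Gaussian AR(1) process in this class can be estimated from a single trajectory, whatever its coefficients, and the optimal rate is $1/\log n$. For AR(2) two trajectories are necessary and sufficient. For $p\ge3$, Theorem 1.2 leaves the range $p/2\le B<p$ undecided.

Since $r\log n\asymp1\wedge\sqrt{\log n/B}$, the theorems give a dichotomy between the bulk and the edge.

**Corollary 1.1.** *Let $B=B_n$ and $k=k_n$ be as in part (ii) of either theorem. The minimax risk for $d_k$ tends to zero if and only if*

$$\min\Big\{\frac{\log(n/k)}{\log n},\ \frac{\log n}B\Big\}\to0.$$

So the smallest panel in part (ii) is enough when $k=n^{1-o(1)}$. When $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, the condition $B\gg\log n$ cannot be weakened over these classes.

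Earlier results on banded and sparse precision matrices estimate the matrix itself (Bickel and Levina, 2008; Cai et al., 2011; Hu and Negahban, 2017). They give the rate $\sqrt{\log n/B}$ for $d_1$, and entrywise estimation gives $B^{-1/2}$ for $d_W$. Neither bound tends to zero for fixed $B$. Direct estimation of a population spectrum has been studied for unstructured covariance matrices by El Karoui (2008), with $B$ proportional to $n$, and by Kong and Valiant (2017), whose consistency result requires $B\ge n^{1-o(1)}$. For diagonal $A$, the problem is a scalar deconvolution. In related problems with independent coordinates, the gain from $B$ to $B\log n$ is known (Han et al., 2018; Vinayak et al., 2019). Coefficient distributions can also be estimated in regression when the coefficients are i.i.d. and independent of the regressors (Beran and Hall, 1992). Finally, $p+1$ is the sample size at which the maximum likelihood estimator of a $p$-banded precision matrix begins to exist (Grone et al., 1984; Buhl, 1993).

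The difficulty here is that the $m$th spectral moment involves about $m$ consecutive sets of coefficients, and each set affects the regressors of the next. We need $m$ of order $\log n$ for small panels and $\sqrt{B\log n}$ for large ones. The main new step is Theorem 2.1, which recovers $m$ moments from the average law of short windows at a cost of only $e^{O(m)}$. Our lower bounds on the rates use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

Section 2 constructs the estimators and proves the upper bounds. Section 3 proves the lower bounds. Section 4 contains the proof of Theorem 2.1, and Section 5 discusses extensions. Two technical lemmas are proved in the Appendix.

## 2 Estimation of the spectrum

### 2.1 Preliminaries

Constants $c,C$ depend only on $p,\kappa,\eta$ and may change from line to line, and $n$ is always sufficiently large. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\top$ denotes transposition without conjugation. All minimizations below are of continuous functions over compact sets, and minimizers are chosen measurably.

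The pair $(\mathcal C_n,B_0)$ stands for either $(\mathcal A_n,p+1)$ or $(\mathcal A_n^1,p)$. Put $p_t=p\wedge(t-1)$ and $\phi_t=(\phi_{t,j})_{j\le p_t}$. By (1.1),

$$A=\sum_{t=1}^n\sigma_t^{-2}v_tv_t^\top,\qquad v_t=e_t-\sum_{j\le p_t}\phi_{t,j}e_{t-j}.\tag{2.1}$$

Let $Y_t$ be the column of values at time $t$ of the series in use, and let $X_t=(Y_{t-1},\dots,Y_{t-p_t})$. Given the past, $Y_t\sim N(X_t\phi_t,\sigma_t^2I)$.

For $\lambda\in\mathbb R^n$, define the Fourier coefficients $F_j(\lambda)=n^{-1}\sum_i\exp(\mathrm ij\lambda_i/\kappa)$. For a complex sequence $F$, put $\|F\|_T^2=\sum_{j=1}^T|F_j|^2/j^2$. The upper bounds rest on the following proposition.

**Proposition 2.1.** *There are $c_0,\gamma>0$ with the following property. If $B_0\le B\le n^{2-\eta}$ and $T=\lfloor c_0/r\rfloor$, then some estimator $\widehat F$ satisfies*

$$\sup_{A\in\mathcal C_n}\mathbb E\|\widehat F-F(\lambda(A))\|_T^2\le n^{-\gamma}T^{-2}.$$

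We treat $B\ge\log n$ and $B<\log n$ separately. Each argument works for all sufficiently small $c_0$.

### 2.2 Large panels

We start from the standard unbiased estimator for decomposable models (cf. Wiesel et al., 2010).

**Lemma 2.1.** *From $p+5$ series one can construct a real symmetric matrix $\widehat A$ such that, for all $A\in\mathcal A_n$ and $M\in\mathbb C^{n\times n}$,*

$$\mathbb E\widehat A=A,\qquad\mathbb E\widehat A^2\preceq C_1I,\qquad\mathbb E|\operatorname{tr}((\widehat A-A)M)|^2\le C\|M\|_F^2.$$

*Proof.* Regress $Y_t$ on $X_t$ by least squares. Let $\widehat v_t$ be the resulting estimate of $v_t$, and let $R_t^2$ be the residual sum of squares. Let $[\,\cdot\,]$ denote padding by zeros to an $n\times n$ matrix, and set

$$\widehat A=\sum_tD_t,\qquad D_t=(p+3-p_t)R_t^{-2}\widehat v_t\widehat v_t^\top-[(X_t^\top X_t)^{-1}].$$

Given the past, $R_t^2\sim\sigma_t^2\chi^2_{p+5-p_t}$ is independent of $\widehat v_t$, which has mean $v_t$ and covariance $\sigma_t^2[(X_t^\top X_t)^{-1}]$. Hence the matrices $\Delta_t=D_t-\sigma_t^{-2}v_tv_t^\top$ are martingale differences.

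If $S_t$ is the Gram matrix of $Y_{t-p_t},\dots,Y_t$, block inversion gives $R_t^{-2}\widehat v_t\widehat v_t^\top=[S_t^{-1}]-[(X_t^\top X_t)^{-1}]$. Inverse Wishart matrices of order at most $p+1$ with $p+5$ degrees of freedom have finite second moments. Therefore $\mathbb E\|\Delta_t\|_F^2\le C$.

The matrix $\Delta_t$ is supported on the indices $t-p_t,\dots,t$, and each index occurs for at most $p+1$ values of $t$. The claims now follow from $\mathbb E\widehat A^2=A^2+\sum_t\mathbb E\Delta_t^2$ and $\mathbb E|\operatorname{tr}((\widehat A-A)M)|^2=\sum_t\mathbb E|\operatorname{tr}(\Delta_tM)|^2$. $\square$

*Proof of Proposition 2.1 for $B\ge\log n$.* We estimate a matrix exponential by random products with Poisson weights. Similar devices appear in Beskos et al. (2006) and Campbell (2019).

Split the panel into $J=\lfloor B/(p+5)\rfloor$ groups, which give independent copies $\widehat A_1,\dots,\widehat A_J$ of $\widehat A$. Fix $j\le T$, and put $J_0=J/20$, $\tau=j/(\kappa J_0)$ and $G=I+\mathrm i\tau A$. Define

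$$\Pi_m=(I+\mathrm i\tau\widehat A_1)\cdots(I+\mathrm i\tau\widehat A_m),\qquad\widehat F_j=\sum_{m=0}^Je^{-J_0}\frac{J_0^m}{m!}\,\frac{\operatorname{tr}\Pi_m}n.$$

We have $T\le2c_0\sqrt{B\log n}\le2c_0B$. For small $c_0$, this gives $\|G\|^2\le1+C_1\tau^2\le4$. Since $\mathbb E\Pi_m=G^m$ and $\sum_{m\ge0}e^{-J_0}J_0^mG^m/m!=e^{\mathrm ijA/\kappa}$, the bias of $\widehat F_j$ is at most

$$\sum_{m>J}e^{-J_0}\frac{(2J_0)^m}{m!}\le2^{-J}e^{3J_0}\le e^{-J/2}.$$

The identity $(I+\mathrm i\tau\widehat A)(I+\mathrm i\tau\widehat A)^*=I+\tau^2\widehat A^2$ and independence give $\mathbb E\|\Pi_m\|_F^2\le n(1+C_1\tau^2)^m$. Moreover,

$$\operatorname{tr}(\Pi_m-G^m)=\mathrm i\tau\sum_{l=1}^m\operatorname{tr}\big((\widehat A_l-A)G^{m-l}\Pi_{l-1}\big),$$

and the summands are martingale differences. By Lemma 2.1, for $m\le J$,

$$\mathbb E\big|n^{-1}\operatorname{tr}(\Pi_m-G^m)\big|^2\le\frac{C\tau^2J}n(1+C_1\tau^2)^J\le\frac{Cj^2}{nB}e^{Cj^2/B}.$$

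By convexity, the same bound holds for the variance of $\widehat F_j$. Choose $c_0$ so small that $e^{CT^2/B}\le n^{\eta/4}$. Using $\log n\le B\le n^{2-\eta}$, we obtain

$$T^2\,\mathbb E\|\widehat F-F(\lambda(A))\|_T^2\le\frac{CT^3n^{\eta/4}}{nB}+CT^2e^{-J}\le C(\log n)^{3/2}n^{-\eta/4}+Cn^{-c}.\qquad\square$$

### 2.3 Small panels

Here we use only $B_0$ series. Let $q\in\mathbb N$, let $\ell=2p(q+1)+1$, and let $o=p(q+1)+1$ be the midpoint of $\{1,\dots,\ell\}$. For $0\le s\le n-\ell$, let $K_s$ be the precision matrix of the window $(y_{s+1},\dots,y_{s+\ell})$. Let $\nu_A$ be the empirical distribution of $K_0,\dots,K_{n-\ell}$.

A window is itself a process of the form (1.1), and at its positions $t>p$ the coefficients and variances are those of the full series. Its covariance matrix is a principal submatrix of $A^{-1}$, so $K_s\in\mathcal A_\ell$. By (2.1), $(K_s)_{uv}=A_{s+u,s+v}$ for $p<u,v\le\ell-p$. A walk from $o$ with at most $q$ steps, each of size at most $p$, stays in this range. Hence $(K_s^m)_{oo}=(A^m)_{s+o,s+o}$ for $m\le q$, and

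$$\Big|\frac1n\operatorname{tr}A^m-\int(K^m)_{oo}\,d\nu_A(K)\Big|\le\frac{\ell\kappa^m}n,\qquad m\le q.\tag{2.2}$$

For a signed measure $\nu$ on $\mathcal A_\ell$ and $U\in\mathbb R^{B_0\times\ell}$, put

$$\psi_\nu(U)=\int\exp\{-\tfrac12\operatorname{tr}(K^{-1}U^\top U)\}\,d\nu(K).$$

Let $\|\cdot\|_*$ be the $L^2$ norm when $U$ has independent $N(0,\kappa)$ entries.

**Theorem 2.1.** *Let $\nu$ be the difference of two finitely supported probability measures on $\mathcal A_\ell$, and put $\epsilon=\|\psi_\nu\|_*$. Assume one of the following:*

*(a) $B_0=p+1$;*

*(b) $B_0=p$, and every $K$ in the support of $\nu$ has $\sigma_t=1$ for $t>p$.*

*Then, with $C$ depending only on $p$ and $\kappa$,*

$$\Big|\int(K^m)_{oo}\,d\nu(K)\Big|\le e^{C\ell}\epsilon^{1/8},\qquad1\le m\le q.$$

*Proof.* This is deferred to Section 4. $\square$

*Proof of Proposition 2.1 for $B<\log n$.* As in Feuerverger (1990), consider the empirical characteristic function of the overlapping windows,

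$$\widehat\psi(U)=\frac1{n-\ell+1}\sum_{s=0}^{n-\ell}\exp\Big(\mathrm i\sum_{t=1}^\ell U_t^\top Y_{s+t}\Big).$$

Its mean is $\psi_{\nu_A}(U)$. Each observation lies in at most $\ell$ windows, so the squared norm of the gradient of $\widehat\psi(U)$ with respect to the data is at most $\ell\|U\|_F^2/(n-\ell+1)$. The data have covariance at most $\kappa I$. The Gaussian Poincaré inequality therefore gives $\mathbb E\|\widehat\psi-\psi_{\nu_A}\|_*^2\le C\ell^2/n$.

Let $A^\dagger$ minimize $\|\widehat\psi-\psi_{\nu_{A'}}\|_*$ over $A'\in\mathcal C_n$, and set $\widehat F=F(\lambda(A^\dagger))$. For $\nu=\nu_{A^\dagger}-\nu_A$, the triangle inequality gives $\mathbb E\epsilon^2\le C\ell^2/n$. By Theorem 2.1, (2.2) and Taylor's formula,

$$|\widehat F_j-F_j(\lambda(A))|\le e^j\Big(e^{C\ell}\epsilon^{1/8}+\frac{2\ell}n\Big)+\frac{2j^{q+1}}{(q+1)!}.$$

Take $q=\lfloor c_1\log n\rfloor$, with $c_1$ so small that $e^{q+C\ell}\le n^{1/32}$. Then take $c_0$ so small that $T\le2c_0\log n\le q/e^2$. For $j\le T$ the last term is at most $2e^{-q}$, and $\mathbb E\epsilon^{1/4}\le(C\ell^2/n)^{1/8}$. Thus $\mathbb E|\widehat F_j-F_j(\lambda(A))|^2\le n^{-c}$. Since $T=O(\log n)$, the proposition follows. $\square$

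### 2.4 Proof of the upper bounds in Theorems 1.1 and 1.2

Write $\lambda=\lambda(A)$. We first record the familiar plug-in bound. Let $\widehat\Sigma$ be the uncentered sample covariance matrix, and let $\widetilde A$ minimize

$$\Delta(A')=\max_{|s-t|\le p}|\widehat\Sigma_{st}-(A'^{-1})_{st}|$$

over $A'\in\mathcal A_n$. The $t$th summand in (2.1) is a Lipschitz function of the covariance matrix of $(y_{t-p_t},\dots,y_t)$, on the set where that matrix has spectrum in $[\kappa^{-1},\kappa]$. Hence $\|\widetilde A-A\|\le C(\Delta(A)\wedge1)$. Bernstein's inequality gives $P(\Delta(A)>x)\le Cne^{-cBx^2}$ for $0<x\le1$. By Weyl's inequality, $\widetilde\lambda=\lambda(\widetilde A)$ satisfies

$$\mathbb E\,d_1(\widetilde\lambda,\lambda)^2\le C\Big(1\wedge\frac{\log n}B\Big)\le C(r\log n)^2.$$

Our estimator $\widehat\lambda$ minimizes

$$Q(\lambda')=n^{\gamma/2}T\|\widehat F-F(\lambda')\|_T+\frac{d_1(\widetilde\lambda,\lambda')}{r\log n}$$

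over nonincreasing $\lambda'\in[\kappa^{-1},\kappa]^n$. Put $Z=Q(\lambda)$. Then $\mathbb EZ^2\le C$, and the triangle inequality gives

$$\|F(\widehat\lambda)-F(\lambda)\|_T\le\frac{2Z}{n^{\gamma/2}T},\qquad d_1(\widehat\lambda,\lambda)\le2Zr\log n.$$

Lemma A.1(a) now yields $\mathbb E\,d_W(\widehat\lambda,\lambda)\le C/T\le Cr$.

If $k\le n^{1-\gamma/2}$, then $\mathbb E\,d_k\le\mathbb E\,d_1\le Cr\log n\le Cr\log(n/k)$. If $n^{1-\gamma/2}<k\le n/e$, the hypothesis of Lemma A.1(b) holds unless $Z>\sqrt T/4$. That event has probability at most $C/T$, and $d_k\le\kappa$ always. So again $\mathbb E\,d_k\le Cr\log(n/k)$. $\square$

## 3 Lower bounds and identification

All lower bounds use block-diagonal precision matrices with independent random blocks. By Lemma A.2, it suffices to find two priors on one block that give nearly the same law to the data but different mean ESDs, denoted $\bar\mu_0$ and $\bar\mu_1$.

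### 3.1 Optimality of the rates

**Proposition 3.1.** *For every $B\ge1$ and $1\le k\le cn$, we have $\mathcal R(\mathcal A_n^1,d_W)\ge cr$ and $\mathcal R(\mathcal A_n^1,d_k)\ge cr\log(n/k)$.*

Since $\mathcal A_n^1\subset\mathcal A_n$, this completes part (ii) of both theorems.

*Proof.* Use the block $y_1=z_1$, $y_2=\theta y_1+z_2$ with $\theta\ge0$. Its precision matrix $K$ has eigenvalues $\Lambda(\theta)$ and $1/\Lambda(\theta)$, where

$$\Lambda(\theta)=1+\theta^2/2+\theta\sqrt{1+\theta^2/4},\qquad\Lambda+\Lambda^{-1}=2+\theta^2,\qquad\Lambda'\ge1.\tag{3.1}$$

Fix $\theta_0>0$ with $\Lambda(2\theta_0)\le\kappa$. Put

$$L=\lceil\log(4n)\rceil,\qquad w=\min\{\theta_0/2,e^{-3/2}\}\sqrt{L/(B+L)},$$

so that $w/L\asymp r$. Let $\theta=\theta_0+wu$ with $u\in[-1,1]$, and consider two priors on $u$ with the same first $L$ moments.

Given $Y_1$, the experiment reduces to observing $N(\|Y_1\|wu,1)$. Expand the two mixture densities in Hermite polynomials relative to $N(0,1)$. By Cauchy–Schwarz, their squared total variation distance is at most $\sum_{j>L}(\|Y_1\|w)^{2j}/j!$. Since $\mathbb E\|Y_1\|^{2j}\le(B+j)^j$, the laws $Q_0,Q_1$ of the data from one block satisfy

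$$\mathrm{TV}(Q_0,Q_1)^2\le\sum_{j>L}\Big(\frac{ew^2(B+j)}j\Big)^j\le\sum_{j>L}e^{-2j}\le(4n)^{-2}.$$

*The loss $d_W$.* By Bernstein's approximation theorem, the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $L$ is at least $c/L$. By duality, there are priors with the same first $L$ moments under which the means of $|u|$ differ by at least $c/L$ (see Cai and Low, 2011). The function $f(x)=|\Lambda^{\leftarrow}(x\vee1)-\theta_0|$, where $\Lambda^{\leftarrow}$ is the inverse function of $\Lambda$, is 1-Lipschitz. Also $\operatorname{tr}f(K)=w|u|+\theta_0$, which has variance at most $w^2$. Lemma A.2(a) gives the bound $cw/L$.

*The loss $d_k$.* Put $h=\log(n/k)/(8L)\le1/8$. Let $P$ be a polynomial of degree at most $L$. Its even part is a polynomial in $u^2$ of degree at most $L/2$. Chebyshev's bound on the growth of a polynomial outside the interval $[h^2,1]$ gives

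$$|P(0)|\le\Big(\frac{1+h}{1-h}\Big)^{L/2}\max_{h\le|u|\le1}|P(u)|\le e^{2Lh}\max_{h\le|u|\le1}|P(u)|.$$

By the Hahn–Banach theorem, there is a signed measure $\zeta'$ on $\{h\le|u|\le1\}$, of total variation norm at most $e^{2Lh}$, such that $\zeta=\delta_0-\zeta'$ annihilates all these polynomials. The positive and negative parts of $\zeta$ have equal mass, at most $e^{2Lh}$. We normalize them to obtain the priors.

Neither prior charges $(-h,0)$ or $(0,h)$. The function $u\mapsto\zeta(u,\infty)$ is constant on each of these intervals and jumps by one at zero. So its absolute value is at least $1/2$ on one of them. Choose $u_0$ and $u_1=u_0+h/2$ in that interval, and write $x=\Lambda(\theta_0+wu_0)$ and $x+\delta=\Lambda(\theta_0+wu_1)$. Then $x>1$ and $\delta\ge wh/2$. With a suitable labelling of the priors,

$$\bar\mu_1(x+\delta,\infty)-\bar\mu_0(x,\infty)\ge\tfrac14e^{-2Lh}=\tfrac14(k/n)^{1/4}.$$

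For $k\le cn$ and large $n$, Lemma A.2(b) applies. It gives a lower bound $cwh\asymp r\log(n/k)$. $\square$

### 3.2 Failure of identification

**Lemma 3.1.** *Let $K(\theta)\in\mathcal C_b$ be a smooth family of blocks of fixed size $b$, indexed by an open set. Let $\mathcal D$ be a linear differential operator in $\theta$, with smooth coefficients and $\mathcal D1=0$, that annihilates the joint density or the joint characteristic function of $B$ observations of the block. Suppose that, for some function $f$ continuous on the union of the spectra, $\operatorname{tr}f(K(\theta))$ is smooth and is not annihilated by $\mathcal D$. Then both minimax risks over $\mathcal C_n$ are at least $c$ for $k\le cn$.*

*Proof.* Choose a smooth compactly supported $\chi$ with $\int\chi\,\mathcal D\operatorname{tr}f(K)\,d\theta\ne0$. Let $h=\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. Then $\int h=0$ and $\int h\operatorname{tr}f(K)\ne0$. Take the normalized positive and negative parts of $h$ as priors. Integration by parts shows that they give the same law to the data, whereas $\bar\mu_0\ne\bar\mu_1$.

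These objects do not depend on $n$. After relabelling, there are $x$ and $\delta>0$ with $\bar\mu_1(x+\delta,\infty)>\bar\mu_0(x,\infty)$, and some Lipschitz function separates the two measures. Both parts of Lemma A.2 apply. $\square$

We use the two Cayley identities (see Caracciolo et al., 2013). For a general $m\times m$ matrix $M$, with $\partial=(\partial/\partial M_{ij})$, and for a symmetric $m\times m$ matrix $\Sigma$, with $\widetilde\partial=(\frac{1+\delta_{ij}}2\,\partial/\partial\Sigma_{ij})$, they read

$$\det(\partial)(\det M)^s=\prod_{j=0}^{m-1}(s+j)\,(\det M)^{s-1},\qquad\det(\widetilde\partial)(\det\Sigma)^s=\prod_{j=0}^{m-1}\Big(s+\frac j2\Big)(\det\Sigma)^{s-1}.$$

Differentiating at $s=0$ shows that, where the determinants are positive,

$$\det(\partial)\log\det M\ne0,\qquad\det(\widetilde\partial)\log\det\Sigma\ne0.\tag{3.2}$$

*Proof of Theorem 1.1(i).* Take blocks of size $p+1$, indexed by all covariance matrices $\Sigma$ with spectrum in $(\kappa^{-1},\kappa)$. The characteristic function is $\exp\{-\operatorname{tr}(\Sigma U^\top U)/2\}$, with $U\in\mathbb R^{B\times(p+1)}$. The operator $\det(\widetilde\partial)$ multiplies it by $\det(-U^\top U/2)$, which is zero because $B\le p$. Apply Lemma 3.1 with $f=\log$, using (3.2). $\square$

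*Proof of Theorem 1.2(i).* **Case 1: $2B<p$.** Put $m=B+1$. Use the block $(x,Mx+z)$, where $x,z\in\mathbb R^m$ are independent standard normal vectors and $M$ ranges over a small neighborhood of a small positive multiple of $I_m$. This is a unit-variance autoregression of order $2m-1\le p$.

For given data, choose $v\ne0$ orthogonal to the $B$ observed values of $x$. The operator $\sum_jv_j\,\partial/\partial M_{ij}$ annihilates the density for every $i$. By column operations, so does $\det(\partial)$. By the singular value decomposition of $M$ and (3.1), the function $f(\lambda)=\log(\lambda+\lambda^{-1}-2)$ satisfies $\operatorname{tr}f(K)=4\log\det M$. Apply (3.2) and Lemma 3.1.

**Case 2: $B=1$ and $p\ge2$.** Use the AR(2) block

$$y_1=z_1,\quad y_2=\theta_1y_1+z_2,\quad y_3=\theta_2y_1+\theta_3y_2+z_3,\quad y_4=\beta_1y_2+\beta_2y_3+z_4.$$

Let $K$ be its precision matrix, and let $K'$ be that of $y=(y_1,y_2,y_3)$. On the plane $y_3=ty_2$, we have $y^\top K'y=Py_1^2+2Qy_1y_2+Ry_2^2$, where

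$$P=1+\theta_1^2+\theta_2^2,\qquad Q=\theta_2(\theta_3-t)-\theta_1,\qquad R=1+(\theta_3-t)^2.$$

For fixed $t$, the map $\theta\mapsto(P,Q,R)$ has Jacobian $4(\theta_3-t)\{\theta_1(\theta_3-t)+\theta_2\}$. Where this is nonzero, $(P,Q,R)$ are local coordinates, and

$$\mathcal W_t=\partial_P\partial_R-\tfrac14\partial_Q^2$$

annihilates $\exp(-y^\top K'y/2)$ for every $y$ in the plane. Multiplying $\mathcal W_t$ by a power of the Jacobian gives an operator $\sum_{j=0}^mt^jD_j$, where the $D_j$ are differential operators in $\theta$ with polynomial coefficients. Put

$$\mathcal D=\sum_{j=0}^mD_j\,\partial_{\beta_1}^{m-j}\partial_{\beta_2}^j.$$

The density is a constant times $\exp(-y^\top K'y/2)\,g(y_4-\beta_1y_2-\beta_2y_3)$, where $g$ is the standard normal density. The $\beta$-derivatives replace $g$ by $(-1)^my_2^{m-j}y_3^jg^{(m)}$. Taking $t=y_3/y_2$, and using continuity at the exceptional points, shows that $\mathcal D$ annihilates the density.

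We claim that $\mathcal D\log\det(K+sI)\not\equiv0$ for large $s$. Let $G$ be the lower right $2\times2$ block of $(K'+sI)^{-1}$. The matrix determinant lemma gives

$$\det(K+sI)=\det(K'+sI)\,(1+s+s\beta^\top G\beta).$$

Suppose that $\mathcal D$ annihilates the logarithm of this expression. Since $\mathcal D$ lowers degrees in $\beta$ by exactly $m$, it then annihilates every power of $\beta^\top G\beta$, and hence also $\exp(-\beta^\top G\beta/2)$. Take the Fourier transform in $\beta$ at the frequency $\tau(1,t)$. We obtain $\mathcal W_t(\omega e^{-\tau^2\Psi/2})=0$ for all $\tau\ne0$, where, by Schur complements,

$$\omega=(\det G)^{-1/2}=\Big(\frac{\det(K'+sI)}{P+s}\Big)^{1/2},\qquad\Psi=(1,t)G^{-1}(1,t)^\top=R+s(1+t^2)-\frac{Q^2}{P+s}.$$

After division by $\omega e^{-\tau^2\Psi/2}$, this is a polynomial identity in $\tau$. Its $\tau^2$ coefficient gives

$$\frac1{2(P+s)}+\partial_P\log\omega+\frac Q{P+s}\,\partial_Q\log\omega+\frac{Q^2}{(P+s)^2}\,\partial_R\log\omega=0.\tag{3.3}$$

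Fix $(\theta,t)$ with nonzero Jacobian. As $s\to\infty$, we have $\log\omega=\log s+(2+\theta_3^2)/(2s)+O(s^{-2})$, and this expansion may be differentiated in $\theta$. Locally $\theta_3$ is a function of $R$ alone. So the left side of (3.3) equals $1/(2s)+O(s^{-2})$, which is nonzero for large $s$. This proves the claim.

The function $\mathcal D\log\det(K+sI)$ is real analytic on $\mathbb R^5$. It therefore does not vanish identically in any neighborhood of $(\theta,\beta)=0$, and $K\in\mathcal A_4^1$ in a small such neighborhood. Apply Lemma 3.1. $\square$

## 4 Proof of Theorem 2.1

Step 1 converts the assumption on $\psi_\nu$ into a bound on the mixture density at complex arguments. Step 2 proves the theorem under (a). Steps 3 and 4 prove it under (b). Throughout, $\epsilon\le2$.

### Step 1

For $Y\in\mathbb C^{B_0\times\ell}$, put

$$g_K(Y)=(2\pi)^{-B_0\ell/2}(\det K)^{B_0/2}\exp\{-\tfrac12\operatorname{tr}(KY^\top Y)\},\qquad g_\nu=\int g_K\,d\nu(K).$$

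For real $V$ and $H$, the definition gives

$$|g_K(V+\mathrm iH)|\le\exp\Big\{C\ell-\frac{\|V\|_F^2}{2\kappa}+\frac\kappa2\|H\|_F^2\Big\}.\tag{4.1}$$

By Fourier inversion and analytic continuation, $|g_\nu(V+\mathrm iH)|\le\int|\psi_\nu(U)|e^{\langle U,H\rangle}dU$. Since $|\psi_\nu(U)|\le2e^{-\|U\|_F^2/(2\kappa)}$, we have $|\psi_\nu|\le\sqrt2\,|\psi_\nu|^{1/2}e^{-\|U\|_F^2/(4\kappa)}$. Hölder's inequality then bounds the integral by

$$\sqrt2\Big(\int|\psi_\nu|^2e^{-\|U\|_F^2/(2\kappa)}dU\Big)^{1/4}\Big(\int e^{-\|U\|_F^2/(6\kappa)+\frac43\langle U,H\rangle}dU\Big)^{3/4}\le\epsilon^{1/2}e^{C\ell+C\|H\|_F^2}.$$

Taking the geometric mean of this bound and the one supplied by (4.1), we get

$$|g_\nu(V+\mathrm iH)|\le\epsilon^{1/4}\exp\Big\{C\ell-\frac{\|V\|_F^2}{4\kappa}+C\|H\|_F^2\Big\}.\tag{4.2}$$

### Step 2

Assume (a). The point is that $p+1$ series can reproduce the sufficient statistic of any number of series.

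Let $M$ be a positive semidefinite $\ell\times\ell$ matrix, and let $Y\in\mathbb R^{(p+1)\times\ell}$. There is $Y'\in\mathbb R^{(p+1)\times\ell}$ such that

$$(Y'^\top Y')_{st}=(Y^\top Y+M)_{st},\qquad|s-t|\le p.$$

This is the usual completion argument for band matrices (cf. Grone et al., 1984). Write $Y^\top Y+M$ as the Gram matrix of vectors $w_1,\dots,w_\ell$, and choose the columns $Y_t'$ in turn. The map $w_{t-j}\mapsto Y'_{t-j}$, $1\le j\le p_t$, defines an isometry from a space of dimension at most $p$ into $\mathbb R^{p+1}$. It extends isometrically to include $w_t$, and we let $Y_t'$ be the image of $w_t$.

For every $p$-banded $K$, it follows that $g_K(Y)e^{-\operatorname{tr}(KM)/2}=g_K(Y')$. The matrix $Y'$ does not depend on $K$, and $\|Y'\|_F\ge\|Y\|_F$. Integrating with respect to $\nu$ and then over $Y$, and using (4.2), we obtain

$$\Big|\int e^{-\operatorname{tr}(KM)/2}\,d\nu(K)\Big|\le\int|g_\nu(Y')|\,dY\le e^{C\ell}\epsilon^{1/4}=:\delta,\tag{4.3}$$

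uniformly in $M\succeq0$.

Now let $\xi_i=b_i^\top Kb_i$, $1\le i\le m$, for arbitrary real unit vectors $b_i$. Put $u_i=1-e^{-\xi_i/(32\kappa)}\in[0,1/32]$. A product $\prod_iu_i^{j_i}$ of total degree $D$ expands into $2^D$ signed exponentials of the type in (4.3). Hence

$$\Big|\int\prod_iu_i^{j_i}\,d\nu\Big|\le\min\{2^D\delta,\ 2\cdot32^{-D}\}\le\sqrt{2\delta}\;4^{-D}.$$

Since $\xi_i=32\kappa\sum_{j\ge1}u_i^j/j$, summation gives $|\int\xi_1\cdots\xi_m\,d\nu|\le(32\kappa)^m\sqrt{2\delta}$.

Each diagonal entry of $K$ is of the form $b^\top Kb$. Each off-diagonal entry is half the difference of two such forms, with $b=(e_s\pm e_t)/\sqrt2$. Finally, $(K^m)_{oo}$ is a sum of at most $(2p+1)^m$ products of $m$ entries. As $m\le\ell$, the theorem follows under (a).

### Step 3

Assume (b). The quantity $(K^m)_{oo}$ involves only entries $K_{uv}$ with $u,v>p$. By (2.1), it is a sum of at most $e^{C\ell}$ signed monomials

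$$\phi^\alpha=\prod_{t=p+1}^\ell\phi_t^{\alpha_t},\qquad\alpha_t\in\{0,1,\dots\}^p,\qquad a_t=|\alpha_t|,\qquad\sum_ta_t\le2q\le\ell.$$

It suffices to show that $|\int\phi^\alpha d\nu|\le e^{C\ell}\epsilon^{1/4}$. Set $a_t=0$ for $t\le p$ and for $t>\ell$.

For $t>p$, the matrix $X_t=(Y_{t-1},\dots,Y_{t-p})$ is now square. If it is invertible, define the polynomial

$$H_t(y)=\mathbb E\big[\{X_t^{-1}(y+\mathrm iZ)\}^{\alpha_t}\big],\qquad Z\sim N(0,I_p).$$

Put $H_t=1$ for $t\le p$. Factor $g_K(Y)=\prod_tg_t(Y_t\mid Y_1,\dots,Y_{t-1})$ into conditional Gaussian densities, each extended as an entire function. We claim that, even for complex past values,

$$\int_{\mathbb R^p}H_t(x)\,g_t(x\mid Y_1,\dots,Y_{t-1})\,dx=\begin{cases}\phi_t^{\alpha_t},&t>p,\\1,&t\le p.\end{cases}\tag{4.4}$$

Indeed, let $Z'$ be an independent copy of $Z$. Rotation invariance of $Z'+\mathrm iZ$ gives $\mathbb E\,P(\mu+Z'+\mathrm iZ)=P(\mu)$ for every polynomial $P$ and real $\mu$. Written as an integral against the $N(\mu,I_p)$ density, this identity extends analytically to complex $\mu$. For $t>p$, take $\mu=X_t\phi_t$ and use $\sigma_t=1$. For $t\le p$, a Gaussian density with a complex mean still has integral one.

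The factors $H_t$ are singular where $\det X_t=0$. We avoid these singularities by moving the integration variables into the complex domain, one column at a time. Put

$$\varrho_t=(1+a_{t+1}+\dots+a_{t+p})^{1/2}.$$

Given $x=(x_1,\dots,x_\ell)\in\mathbb R^{p\times\ell}$ and $\vartheta\in[0,1]^\ell$, define $Y_1,\dots,Y_\ell\in\mathbb C^p$ recursively. Choose, as a measurable function of the earlier columns, a unit vector $b_t\in\mathbb C^p$ that is Hermitian-orthogonal to those of $Y_{t-1},\dots,Y_{t-p+1}$ with positive index. Set

$$Y_t=\begin{cases}x_t,&|b_t^*x_t|\ge\varrho_t,\\x_t+2\varrho_te^{2\pi\mathrm i\vartheta_t}b_t,&|b_t^*x_t|<\varrho_t.\end{cases}$$

In both cases $|b_t^*Y_t|\ge\varrho_t$. Thus $Y_t$ is at distance at least $\varrho_t$ from the span of the preceding $p-1$ columns. Gram–Schmidt orthogonalization gives the first of the following bounds, and the definition of $Y$ gives the second:

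$$|\det X_t|\ge\prod_{j=1}^p\varrho_{t-j}\ge(1+a_t)^{p/2}\quad(t>p),\qquad\|Y-x\|_F^2\le4\sum_t\varrho_t^2\le4(p+1)\ell.\tag{4.5}$$

Neither $Y$ nor the $H_t$ depend on $K$. We claim that

$$\phi^\alpha=\int_{\mathbb R^{p\times\ell}}\int_{[0,1]^\ell}\Big(\prod_tH_t(Y_t)\Big)g_K(Y)\,d\vartheta\,dx.\tag{4.6}$$

Absolute convergence is checked in Step 4. Integrate over $(\vartheta_t,x_t)$ for $t=\ell,\ell-1,\dots,1$ in turn. With the earlier variables fixed, $H_tg_t$ is an entire function of $Y_t$. By the mean value property, integration over $\vartheta_t$ replaces $Y_t$ by $x_t$. Integration over $x_t$ then gives the constant in (4.4). This proves (4.6).

### Step 4

For $t>p$, put $s_t=(\sum_{j=0}^p\|Y_{t-j}\|^2)^{1/2}$. If $a_t=0$, then $H_t=1$. Suppose that $a_t\ge1$. By (4.5),

$$\|X_t^{-1}\|\le\frac{\|X_t\|^{p-1}}{|\det X_t|}\le s_t^{p-1}a_t^{-p/2}.$$

Also $(\mathbb E\|Z\|^{a})^{1/a}\le\sqrt{p+a-1}\le\sqrt{pa}$ for every integer $a\ge1$. Minkowski's inequality gives

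$$|H_t(Y_t)|\le\big\{s_t^{p-1}a_t^{-p/2}(s_t+\sqrt{pa_t})\big\}^{a_t}\le p^{a_t/2}\Big(1+\frac{s_t}{\sqrt{a_t}}\Big)^{pa_t}\le p^{a_t/2}e^{ps_t\sqrt{a_t}}.$$

We have $\sum_ts_t^2\le(p+1)\|Y\|_F^2$ and $\sum_ta_t\le\ell$. By Cauchy–Schwarz and (4.5),

$$\prod_t|H_t(Y_t)|\le\exp\{C\ell+C\sqrt\ell\,\|x\|_F\}.$$

By (4.5) again, $\|\operatorname{Im}Y\|_F^2\le C\ell$ and $\|\operatorname{Re}Y\|_F^2\ge\|x\|_F^2/2-C\ell$. Together with (4.1), these bounds show that (4.6) converges absolutely. Integrating (4.6) with respect to $\nu$ and using (4.2), we conclude that

$$\Big|\int\phi^\alpha\,d\nu\Big|\le\epsilon^{1/4}e^{C\ell}\int_{\mathbb R^{p\times\ell}}\exp\Big\{C\sqrt\ell\,\|x\|_F-\frac{\|x\|_F^2}{8\kappa}\Big\}dx\le e^{C\ell}\epsilon^{1/4}.\qquad\square$$

## 5 Concluding remarks and extensions

Over the class $\mathcal A_n$, the panel size has three regimes. With at most $p$ series, the ESD cannot be estimated uniformly consistently. From $p+1$ series up to about $\log n$ series, the optimal Wasserstein error stays of order $1/\log n$. Beyond that, and up to $n^{2-\eta}$ series, it is of order $(B\log n)^{-1/2}$. Individual edge eigenvalues become uniformly estimable only in the third regime. These are worst-case statements with an unrestricted number of changes, and smaller models may allow faster rates.

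Theorem 1.1 also covers Gaussian vector autoregressions of fixed dimension $v$ and order $p$, with arbitrary time-varying coefficients and innovation covariances, under the same spectral bounds. Their stacked precision matrices are $(v(p+1)-1)$-banded, and the class contains the block-diagonal matrices used in the two lower bounds for Theorem 1.1. The threshold is therefore $B=v(p+1)$, with the same rates.

Three questions remain open. The first is the exact threshold for unit variances when $p\ge3$, which Theorem 1.2 places between $\lceil p/2\rceil$ and $p$. The second is computational: the small-panel estimator is defined by a nonconvex minimization, and we make no claim about its running time. The third is whether a bounded panel suffices when the innovation law is unknown, since our proofs use Gaussianity throughout.

## Appendix A Technical lemmas

Put $N_\lambda(x)=\#\{i:\lambda_i>x\}$. Directly from the definition, for $\delta\ge0$, we have $d_k(\lambda,\lambda')\le\delta$ if and only if

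$$N_\lambda(x+\delta)<N_{\lambda'}(x)+k\quad\text{and}\quad N_{\lambda'}(x+\delta)<N_\lambda(x)+k\qquad\text{for all }x.\tag{A.1}$$

Part (a) of the next lemma is a trigonometric form of an inequality of Musco et al. (2025).

**Lemma A.1.** *Let $\lambda,\lambda'\in[\kappa^{-1},\kappa]^n$ be nonincreasing, and put $\Delta=\|F(\lambda)-F(\lambda')\|_T$.*

*(a) $d_W(\lambda,\lambda')\le C(T^{-1}+\Delta)$.*

*(b) If $\sqrt T\Delta\le k/(2n)$, then $d_k(\lambda,\lambda')\le C\log(en/k)/T$.*

*Proof.* Let $\mu,\mu'$ be the empirical measures of $\lambda/\kappa$ and $\lambda'/\kappa$, which live on $[0,1]$. For an integer $q\ge2$, put $m=\lceil T/q\rceil$. Let $\xi$ have the Jackson density on $[-\pi,\pi]$, proportional to $\{\sin(mx/2)/(m\sin(x/2))\}^{2q}$. This is a trigonometric polynomial of degree at most $T$. The ratio in braces is at least $2/\pi$ for $|x|\le\pi/m$, and its modulus is at most $\pi/(m|x|)$. Integration gives

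$$P(|\xi|>5u/m)\le u^{1-2q},\qquad u\ge1.$$

For a real $2\pi$-periodic $f$ with Fourier coefficients $\widehat f_j$, the function $g(y)=\mathbb Ef(y-\xi)$ satisfies

$$\Big|\int g\,d(\mu-\mu')\Big|\le2\Delta\Big(\sum_{j=1}^Tj^2|\widehat f_j|^2\Big)^{1/2}.\tag{A.2}$$

(a) Take $q=2$. Any 1-Lipschitz function on $[0,1]$ has a periodic 1-Lipschitz extension $f$. Then $\|f-g\|_\infty\le\mathbb E|\xi|\le C/T$, and the sum in (A.2) is at most one by Parseval's identity. Kantorovich duality gives the claim.

(b) Take $q=\lceil\log(en/k)\rceil+1$ and $h=5e/m$, so that $P(|\xi|>h)\le k/(20n)$. We show that $d_k\le2\kappa h$, which is trivial if $h\ge1/2$. Otherwise, fix $x\in[0,1]$, and let $f$ be the periodic indicator of $(x+h,2]$. On $[0,1]$,

$$1_{(x+2h,\infty)}-\frac k{20n}\le g\le1_{(x,\infty)}+\frac k{20n}.$$

Since $|\widehat f_j|\le1/(\pi j)$, the right side of (A.2) is at most $\sqrt T\Delta\le k/(2n)$. Hence $\mu(x+2h,\infty)<\mu'(x,\infty)+k/n$. This is trivially true for $x\notin[0,1]$ as well. Exchange $\mu$ and $\mu'$, and apply (A.1). $\square$

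**Lemma A.2.** *Let $b\le n/2$ and $M=\lfloor n/b\rfloor$. Let $\pi_0,\pi_1$ be priors on $\mathcal C_b$, with mean ESDs $\bar\mu_0,\bar\mu_1$. Let $Q_i$ be the law of $B$ conditionally independent $N(0,K^{-1})$ vectors with common $K\sim\pi_i$. Suppose that $\mathrm{TV}(Q_0,Q_1)\le1/(4n)$.*

*(a) Let $f$ be 1-Lipschitz, with $\Delta=\int f\,d(\bar\mu_1-\bar\mu_0)>0$. If $b^{-1}\operatorname{tr}f(K)$ has variance at most $M\Delta^2/128$ under both priors, then $\mathcal R(\mathcal C_n,d_W)\ge\Delta/32$.*

*(b) There is a constant $C_b$ such that, if $\delta>0$ and*

$$\Delta=\bar\mu_1(x+\delta,\infty)-\bar\mu_0(x,\infty)\ge C_b(k/n+n^{-1/2}),$$

*then $\mathcal R(\mathcal C_n,d_k)\ge\delta/8$.*

*Proof.* Under hypothesis $i$, let $A=\operatorname{diag}(K_1,\dots,K_M,I_{n-bM})\in\mathcal C_n$, with independent blocks drawn from $\pi_i$. The two laws of the full data are within $1/4$ in total variation.

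In (a), let $E_i$ be the event that the average of $b^{-1}\operatorname{tr}f(K_j)$ is within $\Delta/4$ of its mean under $\pi_i$. For $A_0\in E_0$ and $A_1\in E_1$, we have $d_W(\lambda(A_0),\lambda(A_1))\ge\Delta/4$. So no vector has loss below $\Delta/8$ for both.

In (b), define $E_0$ and $E_1$ in the same way, using the fractions of block eigenvalues above $x$ and above $x+\delta$, respectively. For $A_i\in E_i$ and $C_b$ large enough,

$$N_{\lambda(A_1)}(x+\delta)-N_{\lambda(A_0)}(x)\ge bM\Delta/2-b\ge2k.$$

By (A.1), no vector has loss below $\delta/2$ for both.

In either case, Chebyshev's inequality shows that $E_i$ has probability at least $7/8$ under hypothesis $i$. Let $S_i$ be the set of vectors whose loss is below the stated tolerance for some member of $E_i$. The sets $S_0$ and $S_1$ are disjoint. Thus any estimator satisfies $P_0(\widehat\lambda\notin S_0)+P_1(\widehat\lambda\notin S_1)\ge3/4$. For one value of $i$, its loss reaches the tolerance with probability at least $3/8-1/8=1/4$. $\square$
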